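\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathop{\bf E\/}}
\renewcommand{\Pr}{\mathop{\bf Pr\/}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\cut}{\mathrm{cut}}

\title{Worst-Case to Average-Case Reductions for\\ Tensor Completion via Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barak and Moitra showed how to complete an $n\times n\times n$ tensor that is low rank up to arbitrary noise from about $n^{3/2}$ random entries, and gave evidence that efficient algorithms cannot do better. We prove that this barrier does not depend on the noise being adversarial. If exactly low rank tensors, observed through independent noise, can be completed in polynomial time from $n^{3/2-\Omega(1)}$ observations, then so can low rank tensors with any amount of arbitrary noise. For rank one and noise level $n^{-\gamma}$, where $\gamma>0$ is any constant, we reduce every instance to a single natural distribution, in which the factors are independent Gaussian vectors. We also show that if this worst-case problem is hard below $n^{3/2}$, then public-key encryption exists.

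Our main tool is resolution, which we use as a reduction. Multiplying observations along the edges of a cube turns samples from any tensor into nearly independent samples from a new one. The new tensor retains the signal, and its singular values decay twice as fast. After constantly many rounds, what remains of the adversary's noise is statistically invisible.
\end{abstract}

\section{Introduction}

Suppose we see a few randomly chosen entries of a large three-way table, and are told that the table is close to having low rank. How many entries does an efficient algorithm need in order to predict the rest? For an $n\times n\times n$ tensor of constant rank, about $n$ entries contain enough information. Barak and Moitra \cite{BM} gave a polynomial time algorithm that uses about $n^{3/2}$. They also showed that a smaller exponent, if obtained through Rademacher complexity, would improve the known algorithms for refuting random $3$-SAT. This gap has become one of the standard examples of a tradeoff between samples and computation.

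But there are two rather different problems that go by the name of noisy tensor completion. In \cite{BM} the deviation from low rank is an \emph{arbitrary} tensor, which is what we need if low rank is only an approximate model. In much of the statistical literature, such as \cite{XYZ,CLPC}, the tensor is exactly low rank and the noise is \emph{independent} with mean zero. The planted problems that we use as evidence of hardness, and that cryptography builds on \cite{Al,ABW}, are more special still, since the factors are random too.

The first problem could well be much harder than the others. An adversary can concentrate its noise on a few slices, or hide more structure inside it at many different scales. And with $n^{3/2-\epsilon}$ observations we do not expect to see any location twice, so there seems to be nothing to average. Suppose someone broke the $n^{3/2}$ barrier by exploiting the independence of the noise. Would this tell us anything about the worst case? Here we show that it would break the barrier there as well.

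\subsection{Our Results}

All norms and inner products are averages, so $\|T\|_1=\E_{i,j,k}|T_{i,j,k}|$, and the error of a hypothesis $X$ for $T$ is $\err(X)=\|X-T\|_1$. A vector or tensor is \emph{bounded} if its entries lie in $[-1,1]$. Let $\|L\|_\calA$ be the minimum of $\sum_\ell|\lambda_\ell|$ over decompositions $L=\sum_\ell\lambda_\ell\, a_\ell\otimes b_\ell\otimes c_\ell$ with bounded factors. A tensor has \emph{multilinear rank} at most $r$ if its three $n\times n^2$ unfoldings have rank at most $r$.

We consider two kinds of observations, both at uniformly random locations. An \emph{entry} reveals $T_{i,j,k}$. A \emph{sample} reveals an independent $\pm1$ variable with mean $T_{i,j,k}$. Our main result is:

\begin{theorem}[Main theorem]\label{thm:main}
The following are equivalent. Each asserts that for some $\epsilon>0$ there is a randomized polynomial time algorithm that uses $n^{3/2-\epsilon}$ observations and has the stated guarantee.
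\begin{enumerate}
\item[(a)] \emph{Arbitrary noise.} Given entries of any bounded tensor $T$, with probability $1-o(1)$ it outputs $X$ with
$$\err(X)\le\min_L\Big(\|T-L\|_1+n^{-\epsilon}(1+\|L\|_\calA)\Big).$$
\item[(b)] \emph{Independent noise.} Given samples of any bounded tensor $S$ of multilinear rank at most $n^\epsilon$, with probability $1-o(1)$ it outputs $X$ with $\|X-S\|_1\le n^{-\epsilon}$.
\item[(c)] \emph{Correlation.} In the setting of (b), with probability at least $1/2$ it outputs a bounded $X$ with $\langle X,S\rangle\ge\|S\|_2^2-n^{-\epsilon}$.
\end{enumerate}
\end{theorem}

Statement (a) says that the guarantee of \cite{BM} can be achieved with a polynomial factor fewer observations. It allows any amount of noise. Statement (b) would follow from any algorithm that completes rank $r$ tensors to accuracy $\beta$ from $(r/\beta)^{O(1)}n^{3/2-\Omega(1)}$ samples. We use that algorithm as a black box, and it need not be robust in any way.

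In (b) the low rank tensor is still chosen by an adversary. When the rank is one and the noise is polynomially small, we can remove the adversary altogether.

\begin{definition}
Rank one completion with noise $n^{-\gamma}$ is \emph{easy} if for some $\epsilon>0$ there is a polynomial time algorithm with the following guarantee. Given $n^{3/2-\epsilon}$ entries of any bounded $T$ such that $\|T-L\|_1\le n^{-\gamma}$ for a bounded rank one $L$, it achieves $\err(X)\le n^{-\epsilon}$ with probability $1-o(1)$.
\end{definition}

\begin{theorem}\label{thm:gauss}
Let $a,b,c$ be independent standard Gaussian vectors. Suppose that for some $\epsilon>0$ a polynomial time algorithm, given $n^{3/2-\epsilon}$ samples of\footnote{This tensor is bounded with probability $1-o(1)$. Otherwise we clip its entries.} $n^{-\epsilon}a\otimes b\otimes c$, outputs with probability at least $\epsilon$ a bounded $X$ with $\langle X,a\otimes b\otimes c\rangle\ge\epsilon$. Then for every $\gamma>0$, rank one completion with noise $n^{-\gamma}$ is easy.
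\end{theorem}

So if there are any hard instances, then the Gaussian model is hard too. In fact hard instances would be useful, even if we had no idea how to generate them:

\begin{theorem}\label{thm:pke}
Suppose that for some $\gamma>0$, rank one completion with noise $n^{-\gamma}$ is not easy, even if we only ask the algorithm to work for infinitely many $n$. Then semantically secure public-key encryption exists.
\end{theorem}

There is also a consequence for $3$-SAT. A \emph{planting} consists of an assignment $x$ and, for each ordered triple of variables, an arbitrary distribution on the sign patterns that make the clause true under $x$. It generates a clause by choosing a uniform triple and then its signs. It need not be efficiently computable.

\begin{corollary}\label{cor:sat}
Under the hypothesis of Theorem~\ref{thm:gauss}, there is a polynomial time test on formulas with $n^{3/2-\Omega(1)}$ clauses that accepts random $3$-SAT formulas with probability $1-o(1)$ and, under every planting, accepts with probability $o(1)$. If there is no such test even for infinitely many $n$, then public-key encryption exists.
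\end{corollary}

These results have three limitations. The reductions preserve a polynomial saving over $n^{3/2}$, but not its exponent. Theorems~\ref{thm:gauss} and~\ref{thm:pke} do not cover constant noise. And, as in \cite{BM}, the tensor is fixed before the locations are drawn. For this reason the test in Corollary~\ref{cor:sat} is a refutation algorithm in the spirit of Kothari and Livni \cite{KL}. It is not one in the stronger sense of Feige \cite{Fe}, which requires soundness on every satisfiable formula.

\subsection{Our approach}

Think of a sample as a $3$-XOR constraint. Multiplying two constraints that share a variable eliminates that variable. This is resolution, and in \cite{COGL,BM} it leads to a spectral certificate when there are more than $n^{3/2}$ constraints. Just below $n^{3/2}$ the certificate fails, but there are still many ways to resolve.

We resolve seven samples at a time, arranged as a cube with one vertex removed. Three variables survive, and the product of the seven values is an unbiased observation of a new tensor $\Box T$. This is where the averaging comes from: each entry of $\Box T$ is an average over the nine eliminated variables, which we do not reveal. We prove three facts.
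\begin{enumerate}
\item From $n^{3/2-\alpha}$ samples of $T$ we can make $n^{3/2-8\alpha}$ samples of $\Box T$, whose \emph{joint} distribution is correct up to $o(1)$ in total variation.
\item The singular values of $\Box T$ decay at twice the rate of those of $T$.
\item If $T$ correlates with a rank one tensor then so does $\Box T$, and any estimate of $\Box T$ leads back to such a tensor for $T$.
\end{enumerate}
Iterating gives a tensor that is indistinguishable from one of exactly low rank. In the rank one case, the only remaining trace of the adversary is in the magnitudes of the coordinates of the factors. We erase this trace by matching moments for Theorem~\ref{thm:gauss}, and by randomizing the histogram of magnitudes for Theorem~\ref{thm:pke}.

\subsection{Worst-Case vs.\ Average-Case Hardness}

The closest precedent for Theorem~\ref{thm:main} is the reduction of Feldman, Gopalan, Khot and Ponnuswami \cite{FGKP} from learning parities with adversarial noise to learning them with random noise. There the examples are uniform in $\mathbb F_2^n$ and one can use its linear structure. Here examples must keep exactly three variables, and we can only afford to lose a small power of $n$ in their number. Bresler and Harbuzova \cite{BH} use resolution to give reductions among planted $k$-XOR and tensor PCA problems. In their work the input already has independent noise.

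Worst-case to average-case reductions are central for lattices \cite{Aj} and have been pursued for dense noisy parities \cite{BLVW,AGNTV}. Much less is known for sparse parities; see \cite{AGL}, which proves hardness amplification. The encryption scheme behind Theorem~\ref{thm:pke} is essentially that of Applebaum, Barak and Wigderson \cite{ABW}, with a new noise distribution. They assume hardness for \emph{independent} noise of rate about $n^{-0.2}$ and about $n^{1.4}$ equations. We assume hardness with more equations, but only for worst-case noise.

\subsection*{Organization}

Section~\ref{sec:prelim} collects standard tools. In Section~\ref{sec:res} we define $\Box T$ and show how to sample from it. In Section~\ref{sec:spectral} we bound its singular values and prove Theorem~\ref{thm:main}. Sections~\ref{sec:gauss} and~\ref{sec:pke} treat the Gaussian model and encryption. They work with factors whose entries are $\pm1$, and Appendix~\ref{app:signs} reduces the general rank one case to this one.

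\section{Entries, Samples and Correlation}\label{sec:prelim}

Throughout, $n$ is large and $O(\cdot)$ may depend on fixed exponents. Locations are drawn independently. With $o(n^{3/2})$ observations they are distinct with probability $1-o(1)$, so this is the same as sampling without replacement. Randomized rounding turns an entry of a bounded tensor into a sample. Real numbers are handled to polynomially many bits, which adds negligible error.

We write $T(f,g,h)=\langle T,f\otimes g\otimes h\rangle$, and $\|T\|_\inj$ for its maximum over unit vectors in $L^2$. Let $\cut(T,f)$ be the maximum of $T(f,g,h)$ over bounded $g$ and $h$. The unfoldings $T_{(1)},T_{(2)},T_{(3)}$ are operators from $L^2([n]^2)$ to $L^2([n])$. Their singular values $\sigma_1\ge\sigma_2\ge\dots$ satisfy $\sum_\ell\sigma_\ell^2=\|T\|_2^2$.

\begin{fact}[Horn's inequalities {\cite[Section 3.3]{HJ}}]\label{fact:horn}
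For operators $A$ and $B$ we have $\sigma_1(AB)\sigma_2(AB)\le\sigma_1(A)\sigma_2(A)\sigma_1(B)\sigma_2(B)$, and $\sum_\ell\sigma_\ell(AB)^p\le\sum_\ell\sigma_\ell(A)^p\sigma_\ell(B)^p$ for every $p>0$.
\end{fact}

\begin{fact}[\cite{DDV}]\label{fact:hosvd}
Projecting each mode of $T$ onto its top $r$ singular vectors gives a tensor $S$ of multilinear rank at most $r$ with $\|T-S\|_2^2\le\sum_{d=1}^3\sum_{\ell>r}\sigma_\ell(T_{(d)})^2$.
\end{fact}

If $T$ is bounded and the right hand side is at most $n^{-10}$, then after rescaling slightly we get a \emph{bounded} $S$ with $\|T-S\|_\infty\le n^{-3}$. In this case $n^{3/2}$ samples of $T$ and of $S$ are within $o(1)$ in total variation.

\begin{fact}\label{fact:emp}
Given $m\ge10n/\beta^2$ samples $(i_\ell,j_\ell,k_\ell,z_\ell)$ of $T$, let $\widehat T(f,g,h)=\frac1m\sum_\ell z_\ell f_{i_\ell}g_{j_\ell}h_{k_\ell}$. With probability $1-2^{-n}$ we have $|\widehat T(f,g,h)-T(f,g,h)|\le\beta$ for all bounded $f,g,h$. Given $f$, we can find in randomized polynomial time sign vectors $g,h$ with $\widehat T(f,g,h)\ge\frac12\cut(\widehat T,f)$.
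\end{fact}

The first part is Hoeffding's inequality and a union bound over sign vectors. The second is the cut norm algorithm of Alon and Naor \cite{AN}.

We can multiply $T$ entry-wise by any known bounded tensor, by randomly flipping the signs of samples. We need two more operations.

\begin{lemma}\label{lem:ops}
(i) Let $\pi_1,\pi_2,\pi_3:[n]\to[n]$ be at most $D$-to-one. With probability $D^{-3}$ we can turn an observation of $T$ into an observation of the tensor with entries $T_{\pi_1(i),\pi_2(j),\pi_3(k)}$.

(ii) Let $M_1,M_2,M_3$ be $n\times n$ matrices whose absolute row and column sums are at most $B$. We can turn a sample of $u\otimes v\otimes w$ into a sample of $B^{-3}M_1u\otimes M_2v\otimes M_3w$.
\end{lemma}

\begin{proof}
For (i), choose $(d_1,d_2,d_3)\in[D]^3$ uniformly. Move the three indices to their $d_1$th, $d_2$th and $d_3$th preimages, and discard the observation if one of these does not exist. Each new location appears with probability $(nD)^{-3}$.

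For (ii), increase the entries of $|M_1|/B$ to get a doubly stochastic matrix $P$. Move index $i$ to $i'$ with probability $P_{i',i}$, and multiply the value by a random sign with mean $(M_1)_{i',i}/(BP_{i',i})$. Then $i'$ is uniform and $u$ is replaced by $M_1u/B$. Do the same in the other two modes.
\end{proof}

\section{Using Resolution to Generate Samples}\label{sec:res}

\subsection{The Cube}

Label the twelve edges of the cube $\{0,1\}^3$ with indices in $[n]$. The three edges at the vertex $\omega$ carry $i_{\omega_2\omega_3}$, $j_{\omega_1\omega_3}$ and $k_{\omega_1\omega_2}$. We call the edges at $000$ \emph{outer} and the other nine \emph{inner}.

\begin{definition}
For a labeling $\xi\in[n]^9$ of the inner edges, let
$$F_\xi(i_{00},j_{00},k_{00})=\prod_{\omega\ne000}T(i_{\omega_2\omega_3},\,j_{\omega_1\omega_3},\,k_{\omega_1\omega_2}),$$
where $T(i,j,k)$ stands for the entry $T_{i,j,k}$. We define $\Box T=\E_\xi F_\xi$, and write $T_s$ for the result of applying $\Box$ to $T$ a total of $s$ times.
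\end{definition}

If $T$ is bounded then so is $\Box T$. The definition treats the three modes symmetrically.

\subsection{Resolution on Samples}

\begin{theorem}\label{thm:sample}
Fix $0<\alpha<1/8$. There is a polynomial time algorithm that maps $n^{3/2-\alpha}$ samples of any bounded $T$ to a list that is within $O(n^{-\alpha/2})$, in total variation, of $N=\lfloor n^{3/2-8\alpha}\rfloor$ independent samples of $\Box T$.
\end{theorem}

Split the input into seven lists, one for each $\omega\ne000$, each of length $m=\lambda n^{3/2}$ with $\lambda=\Theta(n^{-\alpha})$. The \emph{keys} of a sample in list $\omega$ are its indices that correspond to inner edges. A \emph{copy} is a choice of one sample from each list such that the keys agree across all nine inner edges. A copy $C$ thus has a labeling $\xi(C)$. Its \emph{resolvent} consists of its three outer indices and the product of its seven values. A copy is \emph{isolated} if it shares no sample with another copy.

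The algorithm lists the isolated copies, chooses $N$ of them at random without replacement, and outputs their resolvents in the order chosen. It fails if there are too few. The expected number of copies is $\mu=m^7/n^9=\lambda^7n^{3/2}$.

\begin{claim}\label{claim:pairs}
The expected number of ordered pairs of distinct copies that share a sample is $O(\lambda\mu)$. With probability $1-O(\lambda)$, the number $I$ of isolated copies is at least $\mu/2$.
\end{claim}

\begin{proof}
Let $V$ be a nonempty proper subset of the seven vertices, spanning $e(V)$ edges. The expected number of pairs of copies that use the same samples exactly on $V$ is at most $\mu^2/\mu_V$, where
$$\mu_V=m^{|V|}n^{-e(V)}=\lambda^{|V|}\,n^{(3|V|-2e(V))/2}.$$
Now $3|V|-2e(V)$ is the number of edges of the cube that leave $V$, which is at least three. So $\mu_V\ge\lambda^6n^{3/2}=\mu/\lambda$, proving the first statement. It follows that the number of copies has variance $O(\mu)$, and that $O(\lambda\mu)$ copies are not isolated in expectation. Since $1/\mu=O(\lambda)$, Chebyshev's and Markov's inequalities give the second statement.
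\end{proof}

Let $P_\xi$ be the law of a sample of $F_\xi$, and let $P=\E_\xi P_\xi$ be the law of a sample of $\Box T$. Given all the keys, the resolvents of the isolated copies are independent, with laws $P_{\xi(C)}$. The difficulty is that the labelings $\xi(C)$ are dependent. It turns out that we only need to control their sum in a suitable Hilbert space.

Define the vector $\Psi_\xi=(P_\xi-P)/\sqrt P$ on the support of $P$. Its squared Euclidean norm is $\chi^2(P_\xi\|P)$. For uniform $\xi$ we have
\begin{equation}\label{eq:psi}
\E_\xi\Psi_\xi=0\qquad\text{and}\qquad\E_\xi\|\Psi_\xi\|^2=\E_{i,j,k}\frac{\mathrm{Var}_\xi\,F_\xi(i,j,k)}{1-(\Box T)_{i,j,k}^2}\le1,
\end{equation}
where $0/0=0$. Let $Z$ be the sum of $\Psi_{\xi(C)}$ over the isolated copies, and let $Y$ be the sum of $\|\Psi_{\xi(C)}\|^2$ over them.

\begin{claim}\label{claim:var}
$\E Y\le\mu$ and $\E\|Z\|^2=O(\mu)$.
\end{claim}

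\begin{proof}
Condition on which keys are equal to which, separately for each inner edge. This determines the copies. The conditional law of the keys is invariant under permuting $[n]$ separately on each inner edge, so every copy has a uniform labeling. By (\ref{eq:psi}) we get $\E Y\le\mu$ and $\E Z=0$.

Let $Z_x$ be the value of $Z$ after deleting the sample $x$, and let $D_x$ be the number of copies that use $x$. The deletion destroys at most one isolated copy. The copies that become isolated are disjoint, and each meets a copy through $x$, so there are at most $6D_x$ of them. Thus $Z-Z_x$ is a signed sum of $\Psi_{\xi(C)}$ over at most $7D_x$ copies, and this set of copies is determined by our conditioning. By Cauchy--Schwarz and (\ref{eq:psi}), $\E\|Z-Z_x\|^2\le49\E D_x^2$. The Efron--Stein inequality, applied to each coordinate, gives
$$\E\|Z\|^2\le\sum_x\E\|Z-Z_x\|^2\le49\sum_x\E D_x^2.$$
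Finally $\sum_xD_x^2$ is at most seven times the number of ordered pairs of copies, equal or not, that share a sample. By Claim~\ref{claim:pairs} its expectation is $O(\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
We use the chain rule in the manner of Stam \cite{St}. Fix keys for which $I\ge\mu/2\ge2N$. Given the first $t$ chosen copies and their resolvents, the law of the next resolvent is the average of $P_{\xi(C)}$ over the set $U$ of remaining isolated copies. Its KL divergence from $P$ is at most its $\chi^2$ divergence, which is the squared norm of the average of $\Psi_{\xi(C)}$ over $U$. Since $U$ is a uniformly random subset of size $I-t$,
$$\E_U\Big\|\frac1{I-t}\sum_{C\in U}\Psi_{\xi(C)}\Big\|^2\le\frac{\|Z\|^2}{I^2}+\frac{Y}{I(I-t)}\le\frac{4\|Z\|^2+8Y}{\mu^2}.$$
By convexity, conditioning on the earlier resolvents alone can only decrease the expected divergence. So given the keys, the KL divergence of the output from $P^{\otimes N}$ is at most $N(4\|Z\|^2+8Y)/\mu^2$. By Claim~\ref{claim:var} this has expectation $O(N/\mu)=O(n^{-\alpha})$. Pinsker's inequality and Claim~\ref{claim:pairs} finish the proof.
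\end{proof}

Applying the theorem $s$ times, we conclude:

\begin{corollary}\label{cor:iter}
Fix $s$ and $0<\epsilon<1$. From $n^{3/2-\epsilon/8^s}$ samples of a bounded $T$ we can produce, up to $o(1)$ in total variation, $n^{3/2-\epsilon}$ samples of $T_s$.
\end{corollary}

\section{Spectral Bounds}\label{sec:spectral}

First we show that resolution suppresses small singular values. Let
$$N_q(T)=\max_d\sum_\ell\sigma_\ell(T_{(d)})^q\qquad\text{and}\qquad\Pi(T)=\max_d\,\sigma_1(T_{(d)})\sigma_2(T_{(d)}).$$

\begin{lemma}\label{lem:decay}
If $T$ is bounded then $N_{q/2}(\Box T)\le N_q(T)^{3/2}$ for all $q>0$, and $\Pi(\Box T)\le\Pi(T)^2$.
\end{lemma}

\begin{proof}
The vertices $100$, $110$ and $101$ contribute the factors
\begin{equation}\label{eq:three}
T(i_{00},j_{10},k_{10}),\qquad T(i_{10},j_{10},k_{11}),\qquad T(i_{01},j_{11},k_{10}),
\end{equation}
and no other factor involves $i_{00}$, $j_{10}$ or $k_{10}$. Average the product of the other four factors over $i_{11},j_{01},k_{01}$. The result is a kernel $W$ with rows $(i_{10},k_{11},i_{01},j_{11})$ and columns $(j_{00},k_{00})$. Its entries lie in $[-1,1]$, so its operator norm is at most one. We obtain
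$$(\Box T)_{(1)}=T_{(1)}\,\big(T_{(2)}\otimes T_{(3)}\big)\,W.$$
The singular values of the middle factor are the pairwise products of those of $T_{(2)}$ and $T_{(3)}$. So their $q$th powers sum to at most $N_q(T)^2$, and the product of the top two is at most $\Pi(T)$. Now apply Fact~\ref{fact:horn}, along with Cauchy--Schwarz for the first claim. The other modes are symmetric.
\end{proof}

Since $N_2(T)\le1$, we have $N_q(T_s)\le1$ for $q=2^{1-s}$. So each unfolding of $T_s$ has $\sigma_r\le r^{-1/q}$, and
\begin{equation}\label{eq:tail}
\sum_{\ell>r}\sigma_\ell^2\le\sigma_r^{2-q}\le r^{1-2^s}.
\end{equation}
Next we show that resolution keeps the signal, and that we can get back from $T_s$ to $T$.

\begin{lemma}\label{lem:signal}
If $T$ is bounded and $\|T\|_\inj\ge\eta$ then $\|\Box T\|_\inj\ge\eta^{32}/27$.
\end{lemma}

\begin{proof}
Let $B$ be the operator with kernel $B_{(j,j'),(k,k')}=\E_iT_{i,j,k}T_{i,j',k'}$. This is a regrouping of the resolution matrix in \cite{BM}. For unit vectors $f,g,h$ we have
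$$\langle g\otimes g,B(h\otimes h)\rangle=\E_i\Big(\E_{j,k}T_{i,j,k}g_jh_k\Big)^2\ge T(f,g,h)^2,$$
so $\|B\|\ge\eta^2$. Averaging first over the four $i$ indices of the cube,
$$\langle\Box T,T\rangle=\E\prod_{p,q\in\{0,1\}}B_{(j_{0q},j_{1q}),(k_{0p},k_{1p})}=\sum_\ell\sigma_\ell(B)^4\ge\eta^8.$$
Hence $\|\Box T\|_2^2\ge\eta^{16}$. Take $r=\lceil6\eta^{-16}\rceil\le7\eta^{-16}$. By (\ref{eq:tail}), the projection of $\Box T$ in Fact~\ref{fact:hosvd} has squared norm at least $\eta^{16}/2$. It lies in the span of at most $r^3$ orthonormal rank one tensors. So one of these has squared inner product at least $\eta^{64}/686$ with $\Box T$.
\end{proof}

\begin{lemma}\label{lem:back}
Let $T$ and $X$ be bounded and let $s\ge1$. Then some fiber $f=X_{\cdot,j,k}$ satisfies $\cut(T,f)\ge\langle X,T_s\rangle$.
\end{lemma}

\begin{proof}
For any vector $f$, expand $\E_if_i(\Box T)_{i,j,k}$ and fix every index except $i_{00},j_{10},k_{10}$. By (\ref{eq:three}), what remains is $T(f,g,h)$ for bounded $g$ and $h$, times a scalar in $[-1,1]$. Hence
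$$\cut(\Box T,f)\le\max_{j,k}\big|\E_if_i(\Box T)_{i,j,k}\big|\le\cut(T,f).$$
By induction, $\E_if_i(T_s)_{i,j,k}\le\cut(T,f)$ for all $j,k$. Choose $(j,k)$ to maximize $\E_iX_{i,j,k}(T_s)_{i,j,k}$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

We first note that a bounded $S$ of multilinear rank at most $r$ has $\|S\|_\calA\le r^3$. Indeed, take a basis matrix for the column space of an unfolding, and choose rows $i_1,i_2,\dots$ giving a square submatrix of largest absolute determinant. By Cramer's rule there are bounded vectors $a_p$ such that $f=\sum_pf_{i_p}a_p$ for every $f$ in this space. Doing this in all three modes expands $S$ with bounded factors, and the coefficients are entries of $S$.

Clearly (b) implies (c), after clipping $X$. To see that (a) implies (c), let $T$ have independent $\pm1$ entries with mean $S$, so that samples of $S$ at distinct locations are entries of $T$. For bounded $X$ we have $\|T-X\|_1=1-\langle T,X\rangle$. Thus the clipped output of (a) satisfies $\langle T,X-S\rangle\ge-n^{-\epsilon}(1+r^3)$. Since $X$ is independent of the unobserved entries, $|\langle T-S,X-S\rangle|\le1/n$ with probability $1-o(1)$. This gives (c) with $\epsilon/5$ in place of $\epsilon$.

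Now assume (c). We may assume $\epsilon\le1/10$. Fix $s$ with $2^s\ge1+22/\epsilon$ and let $\alpha=\epsilon/8^s$. Let $\eta=n^{-\kappa}$ and $\beta=\frac12\eta^{2\cdot33^s}$, where the constant $\kappa>0$ is small enough that $\beta\ge n^{-\alpha/8}$.

\begin{claim}\label{claim:weak}
There is a polynomial time procedure that takes $O(n^{3/2-\alpha}\log^2n)$ samples of any bounded $G$ and, with probability $1-n^{-\omega(1)}$, either returns a bounded $H$ with $\langle G,H\rangle\ge\beta/4$ or correctly reports that $\|G\|_\inj<\eta$.
\end{claim}

\begin{proof}
Use Corollary~\ref{cor:iter} to generate samples of $G_s$, and run the algorithm from (c) on them. Do this $\log^2n$ times independently. Form an estimate $\widehat G$ with accuracy $\beta/20$ as in Fact~\ref{fact:emp}, and run the cut norm algorithm for every fiber $f$ of every output. If it ever finds $\widehat G(f,g,h)\ge0.3\beta$, return $H=f\otimes g\otimes h$. Such an $H$ has $\langle G,H\rangle\ge\beta/4$. Otherwise report that $\|G\|_\inj<\eta$.

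Suppose $\|G\|_\inj\ge\eta$. Lemma~\ref{lem:signal} gives $\|G_s\|_\inj\ge\eta^{33^s}$, so $\|G_s\|_2^2\ge2\beta$. By (\ref{eq:tail}) and Fact~\ref{fact:hosvd}, there is a bounded $S$ of multilinear rank at most $n^\epsilon$ with $\|G_s-S\|_\infty\le n^{-3}$. So each run is within $o(1)$ of a run on a legal input. With probability $1/2-o(1)$ it yields $\langle X,G_s\rangle\ge2\beta-2n^{-\epsilon}\ge\beta$. In that case Lemma~\ref{lem:back} gives a fiber with $\cut(\widehat G,f)\ge0.95\beta$, and the procedure returns some $H$.
\end{proof}

The rest is boosting by relabeling, as in \cite{KK}. Let $y\in[-1,1]$ denote the value of an observation. For $\theta\in\{\eta,2\}$, let $\psi$ be the function with $\psi(0)=0$ whose derivative at $t$ is $t/\theta$ clipped to $[-1,1]$. Define
$$\Phi(X)=\E\,\psi(y-X_{i,j,k})\qquad\text{and}\qquad G_{i,j,k}=\E\big[\psi'(y-X_{i,j,k})\mid i,j,k\big].$$
Given $X$, fresh observations yield samples of the bounded tensor $G$.

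Start from $X=0$, where $\Phi\le1$. In each round, apply Claim~\ref{claim:weak} to $G$. Also estimate $\langle G,-X\rangle$ to within $\beta/4$, and take $H=-X$ if the estimate is at least $\beta/2$. If either step supplies an $H$, add $\theta\beta H/4$ to $X$ and clip to $[-1,1]$. Since $\psi'$ is $1/\theta$-Lipschitz and clipping cannot increase $\Phi$, this decreases $\Phi$ by at least $\theta\beta^2/32$. So with probability $1-o(1)$ we stop within $O(\beta^{-3})$ rounds, having used at most $n^{3/2-\alpha/2}$ observations. When we stop, $\|G\|_\inj<\eta$ and $\langle G,-X\rangle\le\beta$. By convexity, for every $L$,
$$\Phi(X)-\Phi(L)\le\langle G,L-X\rangle\le\eta\|L\|_\calA+\beta.$$

For (a) take $\theta=\eta$. Then $|t|-\eta/2\le\psi(t)\le|t|$, so $\err(X)\le\|T-L\|_1+\eta(1+\|L\|_\calA)$. For (b) take $\theta=2$ and $L=S$. Then $\psi(t)=t^2/4$ on $[-2,2]$, so $\|X-S\|_2^2\le4(\eta r^3+\beta)$. Both statements follow, with exponent $\kappa/6$.\qed

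\section{Random Rank One Tensors}\label{sec:gauss}

Decreasing $\gamma$ only makes completion harder, so from now on $0<\gamma\le1/5$ and $\delta=n^{-\gamma}$.

\subsection{The Sign Problem}

In the \emph{sign problem with noise $\delta$}, we get samples of a bounded $T$ with $\|T-x\otimes x'\otimes x''\|_1\le\delta$ for some sign vectors $x,x',x''$. To \emph{solve} it is to find a rank one sign tensor with error $O(\delta)$, with probability $1-o(1)$, in polynomial time from $n^{3/2-\Omega(1)}$ samples. By Lemma~\ref{lem:signs}, it is enough to consider this problem.

\begin{lemma}\label{lem:clean}
There is a constant $s$, depending only on $\gamma$, such that every instance of the sign problem has bounded vectors $u,v,w$ with $\|T_s-u\otimes v\otimes w\|_\infty\le n^{-3}$, and with $\|u-x\|_1$, $\|v-x'\|_1$ and $\|w-x''\|_1$ all $O(\delta)$.
\end{lemma}

\begin{proof}
Let $X^*=x\otimes x'\otimes x''$. Then $\Box X^*=X^*$. Replacing the seven factors one at a time shows that $\|\Box T-X^*\|_1\le7\|T-X^*\|_1$, so $\|T_s-X^*\|_1\le7^s\delta$. In particular each unfolding of $T_s$ has $\sigma_1\ge1/2$. Also $\Pi(T)\le\|T-X^*\|_2\le\sqrt{2\delta}$, so by Lemma~\ref{lem:decay} each unfolding of $T_s$ has $\sigma_2\le2(2\delta)^{2^{s-1}}$. For a large enough constant $s$ this is at most $n^{-6}$.

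Fact~\ref{fact:hosvd} now gives a bounded rank one tensor within $n^{-3}$ of $T_s$, and we can scale its factors $u,v,w$ to be bounded. The numbers $\langle u,x\rangle,\langle v,x'\rangle,\langle w,x''\rangle$ lie in $[-1,1]$ and have product $1-O(\delta)$. After negating two factors if necessary, each is $1-O(\delta)$. Finally $\|u-x\|_1=1-\langle u,x\rangle$, and likewise for $v$ and $w$.
\end{proof}

So by Corollary~\ref{cor:iter}, for any fixed $\epsilon>0$ we can generate $n^{3/2-\epsilon}$ samples of $u\otimes v\otimes w$. We will apply random linear maps to the factors. The next lemma undoes them.

\begin{lemma}\label{lem:round}
Fix $\rho>0$ and let $B=2\delta^{-1/10}$. Suppose we hold polynomially many tuples $(X,M_1,M_2,M_3)$, where $X$ is bounded and the matrices have absolute column sums at most $B$. Suppose that for one of them the vectors $a=M_1u$, $b=M_2v$ and $c=M_3w$ have $L^1$ norm at most one, and $\langle X,a\otimes b\otimes c\rangle\ge\rho$. Then with $10n/\delta^2$ more samples of $T$ we can find, with probability $1-o(1)$, a rank one sign tensor with error $O(\delta)$.
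\end{lemma}

\begin{proof}
For the good tuple, some fiber $f_0=X_{\cdot,j,k}$ has $|\langle f_0,a\rangle|\ge\rho$. Then $f=M_1^Tf_0/B$ is bounded and $|\langle f,x\rangle|\ge\rho/B-O(\delta)\ge\delta^{1/4}$. In the same way a fiber in the second mode gives a bounded $g$ with $|\langle g,x'\rangle|\ge\delta^{1/4}$. We try all tuples and all pairs of fibers.

By Fact~\ref{fact:emp}, $\widehat T(f,g,h)$ is within $2\delta$ of $\langle f,x\rangle\langle g,x'\rangle\langle h,x''\rangle$ for all bounded vectors. So if $|\langle f,x\rangle\langle g,x'\rangle|=p$, the sign vector $h$ that maximizes $\widehat T(f,g,h)$ has $|\langle h,x''\rangle|\ge1-4\delta/p$. Update $h,g,f,h,g$ in this way, in that order. The first two updates give correlations at least $1/2$, and the last three give $1-O(\delta)$. At the end $\widehat T(f,g,h)\ge1-O(\delta)$. Among all the resulting triples, output one with the largest value of $\widehat T$.
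\end{proof}

\subsection{Matching Moments}

We cannot simply round $u$ to $x$, because we do not know which of its coordinates are small. Instead we mix the coordinates until they are Gaussian.

\begin{lemma}\label{lem:clt}
Fix $\kappa>0$ and let $D=\lceil n^\kappa\rceil$. There is an explicit list of polynomially many samplable distributions on $n\times n$ matrices $M$ with the following properties. Under each of them, all absolute row and column sums are at most $D$ with probability $1-o(1)$. And for every bounded $u$ with $\|u\|_1\ge1-O(\delta)$, there is one under which $Mu$ is within $o(1)$ of a standard Gaussian vector in total variation.
\end{lemma}

\begin{proof}
We set $(Mu)_i=D^{-1/2}\sum_{\ell=1}^DG_{i,\ell}\,u_{\pi(i,\ell)}$, where the $\pi(i,\ell)$ are independent uniform indices and the $G_{i,\ell}$ are independent copies of a symmetric variable $G$. We take $G=G_0+G_1$, where $G_1\sim N(0,1/2)$ and $G_0$ is independent of it and finitely supported.

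Let $J=\lceil3/\kappa\rceil$. Gauss--Hermite quadrature gives a symmetric law with positive weights on $J+1$ pairs of points $\pm t_p$ whose first $2J$ moments agree with $N(0,1/2)$. We use these points as the support of $G_0$. The linear map from the $J+1$ weights to the moments $\E G^0,\E G^2,\dots,\E G^{2J}$ is invertible, being a Vandermonde matrix followed by a unitriangular one. So with positive weights we can give $G$ any even moments, up to order $2J$, that are within $o(1)$ of those of $N(0,1)$.

For $1\le p\le J$ we have $\E_iu_i^{2p}=1-O(\delta)$. Guess these $J$ numbers to within $n^{-3}$ in $[1-\sqrt\delta,1]$, and choose $G$ so that $\E G^{2p}$ times the guess is the $2p$th moment of $N(0,1)$. The guesses index our list. With probability $1-o(1)$, all $|G_{i,\ell}|\le\log n$ and no index is chosen more than $2D$ times, which gives the bound on row and column sums.

For the right guess, the first $2J+1$ moments of $G\,u_{\pi(i,\ell)}$ match those of $N(0,1)$ up to $O(n^{-3})$. Following Lindeberg, fix a measurable set $E$ and replace the $D$ summands of $(Mu)_i$ by standard Gaussians one at a time. Except with probability $e^{-\Omega(D)}$ over the indices, the sum of the other $D-1$ terms contains an independent Gaussian of variance at least $1/4$. In that case the probability that this sum plus $t$ lies in $E$ is a function of $t$ whose first $2J+2$ derivatives are $O(1)$. By Taylor's theorem each replacement changes the probability of $E$ by $O(n^{-3}/D+D^{-J-1})$. So each coordinate is within $O(n^{-3})$ of $N(0,1)$, and the coordinates are independent.
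\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Given an instance of the sign problem, generate $n^{3/2-\epsilon}$ samples of $u\otimes v\otimes w$. Let $\kappa=\min(\epsilon,\gamma)/10$. For each triple of distributions from Lemma~\ref{lem:clt}, draw $M_1,M_2,M_3$, and skip the triple if the bound on row and column sums fails. Since $D^{-3}\ge n^{-\epsilon}$, Lemma~\ref{lem:ops}(ii) lets us convert our samples into samples of $n^{-\epsilon}M_1u\otimes M_2v\otimes M_3w$. Run the assumed algorithm on these. We can use the same samples for every triple.

For the right triple, the factors and samples are jointly within $o(1)$ of the Gaussian model. A standard Gaussian vector has $L^1$ norm $\sqrt{2/\pi}+o(1)$ with high probability. So the hypothesis of Lemma~\ref{lem:round} holds with probability at least $\epsilon-o(1)$. Repeating $\log n$ times with fresh samples solves the sign problem. This holds for every $\gamma$, and Lemma~\ref{lem:signs} completes the proof.
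\end{proof}

\section{Public-Key Encryption}\label{sec:pke}

To decrypt we will multiply many observations, so we need the magnitudes of the factors to stay close to one. This rules out Gaussian mixing. Instead we draw the \emph{distribution} of the magnitudes at random, so that the adversary's effect on their histogram is lost in our own randomness. This is a form of noise flooding.

\subsection{Hiding the Magnitudes}

Let $\tau=n^{-\gamma/8}$ and $K=\lceil10\tau^{-2}\ln n\rceil$, and fix a constant $q$ with $\tau^q\le n^{-2}$. Let $\Theta$ be the average of $q+3$ independent uniform variables on $[0,1]$. Its density has $q+1$ continuous derivatives.

\begin{definition}
A random vector $\nu\in(0,1]^n$ is generated as follows. Choose $p_1,\dots,p_K$ independently and uniformly from $[0,\tau/K]$, and let $p_0=1-\sum_{j\ge1}p_j$. Independently for each $i$, draw $J_i$ from $p$ and a copy $\Theta_i$ of $\Theta$, and set $\nu_i=\exp(-\tau^2J_i-\tau\Theta_i)$.
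\end{definition}

Note that $\E[1-\nu_i]\le2\tau$. To \emph{truncate} a vector, replace by zero every entry of magnitude at most $e^{-\tau^2K}$. This changes each entry by at most $n^{-10}$.

\begin{lemma}\label{lem:flood}
Let $u$ be bounded with $\|u\|_1\ge1-O(\delta)$, and let $\pi:[n]\to[n]$ be a uniformly random function. After truncation, the vectors $(\nu_i|u_{\pi(i)}|)_i$ and $\nu$ are within $o(1)$ in total variation.
\end{lemma}

\begin{proof}
We work with negative logarithms, so that multiplying by $|u_{\pi(i)}|$ adds a random shift $t\in[0,\infty]$. We have $\E\min(t,1)\le2\E_i(1-|u_i|)=O(\delta)$.

For real $y$, let $Q_y$ be the law of $\tau^2y+\tau\Theta$. As a function of $y$ with values in $L^1(\mathbb R)$, its $(q+1)$st derivative has norm $O(\tau^{q+1})$. Let $\Lambda_0,\dots,\Lambda_q$ be the Lagrange polynomials for the nodes $0,\dots,q$. By Taylor's theorem, for an integer $j$ and $0\le\vartheta<1$,
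$$\Big\|Q_{j+\vartheta}-\sum_{\ell=0}^q\Lambda_\ell(\vartheta)Q_{j+\ell}\Big\|_{L^1(\mathbb R)}=O(n^{-2}).$$
So up to this error, a shift by $t$ acts on the laws $Q_j$ as convolution with a signed sequence on $\{0,1,2,\dots\}$. The sequence sums to one, and its $\ell_1$ distance from the point mass at $0$ is $O(\min(t/\tau^2,1))$. After truncation all the $Q_j$ with $j\ge K$ coincide, so for $t=\infty$ we can use the point mass at $K$. Averaging over $t$ gives a single sequence $(w_j)$, at distance $\zeta=O(\delta/\tau^2)$ from the point mass at $0$.

Let $Wp$ be the convolution of $p$ with this sequence, with all mass beyond $K$ moved to $K$. Given $p$, if $Wp$ is a probability vector, then our first vector is within $O(1/n)$ of the vector generated from $Wp$ in place of $p$. So it is enough to compare the laws of $Wp$ and $p$.

The matrix $W$ is triangular with diagonal $(w_0,\dots,w_0,1)$, and it preserves the sum of the coordinates. So it acts on $(p_1,\dots,p_K)$ as an affine map with determinant $w_0^K=1\pm O(K\zeta)$. It moves each coordinate by at most $\zeta$, so the image leaves the box $[0,\tau/K]^K$ with probability at most $2K^2\zeta/\tau$. Hence the two laws are within $O(K^2\zeta/\tau)=O(\delta\tau^{-7}\log^2n)=o(1)$.
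\end{proof}

\subsection{Hiding the Key}

As in \cite{ABW}, the secret key is a short linear dependency among the equations, of the kind used for refutation in \cite{FKO}. Let $\epsilon=\gamma/100$, $m=\lceil n^{3/2-\epsilon}\rceil$ and $t=2\lceil n^{3\epsilon}\rceil$.

The public key is a list of locations $e_0,e_1,\dots,e_m\in[n]^3$. To generate it, choose a uniformly random set $Z$ of $t$ positions that contains $0$. Choose three independent uniform perfect matchings on $Z$, one for each mode, and let $\Gamma$ be the resulting edge-colored graph. In each mode, give the $t/2$ matched pairs distinct uniformly random indices. This defines $e_\ell$ for $\ell\in Z$. The other locations are uniform, and the secret key is $Z$.

\begin{lemma}\label{lem:key}
The public key is within $o(1)$ of uniform in total variation.
\end{lemma}

\begin{proof}
For a set $F$ of colored edges, write $f=|F|$ and let $v$ be the number of nonzero positions that it touches. Always $f\le3(v+1)/2$. Call $\Gamma$ \emph{good} if $f\le3v/2$ for all $F\subseteq\Gamma$ with $v\le8/\epsilon$.

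A uniform perfect matching on $t$ points contains $j$ given edges with probability at most $(6/t)^j$, because $(t-1)(t-3)\cdots(t-2j+1)\ge(t/6)^j$. So the expected number of $F\subseteq\Gamma$ with given $v$ and $f$ is at most
\begin{equation}\label{eq:count}
\binom tv\,8^{v+1}(v+1)^f(6/t)^f.
\end{equation}
Here we chose the positions, then the smaller endpoints of the edges of each color, and then their partners. For constant $v$ this is $O(t^{v-f})$. So $\Gamma$ is good with probability $1-O(1/t)$, and we condition on this event.

Given $\Gamma$, the density of the public key with respect to the uniform distribution is $(1+o(1))n^{3t/2}$ on its support, since $t^2=o(n)$. Let $\Gamma'$ be a second graph. If their supports meet, then in each mode the union of the two matchings, with shared edges counted once, is a forest. This is because a cycle would force two pairs of $\Gamma$ to have the same index. So the inner product of the two densities is at most $(1+o(1))n^{|\Gamma\cap\Gamma'|}$. Therefore
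$$1+\chi^2\le(1+o(1))\,\E_\Gamma\Big[\mathbf 1_{\Gamma\text{ good}}\sum_{F\subseteq\Gamma}n^f\Pr[F\subseteq\Gamma']\Big],$$
where now neither graph is conditioned. The empty set contributes at most one. Otherwise $v\ge1$ and $\Pr[F\subseteq\Gamma']\le(t/m)^v(6/t)^f$. By (\ref{eq:count}), the sets with given $v$ and $f$ contribute at most
$$C^v\Big(\frac{t^2}{vm}\Big)^v\Big(\frac{nv}{t^2}\Big)^f$$
for an absolute constant $C$. Note that $1\le nv/t^2\le n$. If $f\le3v/2$ the contribution is at most $(Cn^{3/2}\sqrt v/(mt))^v\le(Cn^{-\epsilon/2})^v$. If $f$ is larger we lose a factor of at most $n^{3/2}$, but then $v>8/\epsilon$. Summing over $v\ge1$ and $f\le3v$ gives $o(1)$.
\end{proof}

\subsection*{Proofs of Theorem~\ref{thm:pke} and Corollary~\ref{cor:sat}}

\begin{proof}[Proof of Theorem~\ref{thm:pke}]
All of our reductions preserve $n$. So by Lemma~\ref{lem:signs} we can fix $\gamma$ for which no algorithm solves the sign problem for infinitely many $n$.

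To encrypt $\mu\in\{\pm1\}$, draw three independent copies of $\nu$ and give their coordinates uniform signs, obtaining vectors $a,b,c$. Let $S=a\otimes b\otimes c$. The ciphertext consists of $z_0=\mu\cdot\mathrm{sign}(S_{e_0})$ and independent signs $z_\ell$ with mean $S_{e_\ell}$ for $1\le\ell\le m$. To decrypt, output $\prod_{\ell\in Z}z_\ell$. The signs of the factors cancel in pairs, and each $z_\ell$ with $\ell\ge1$ differs from $\mathrm{sign}(S_{e_\ell})$ with probability at most $3\tau$. So for every key, decryption fails with probability at most $3t\tau=n^{-\Omega(1)}$.

Suppose an efficient adversary guesses a uniform $\mu$ with probability at least $3/4$ for infinitely many $n$. By Lemma~\ref{lem:key} it succeeds with probability $3/4-o(1)$ on a uniform public key. In that case its input is $m$ samples of $S$, a uniform location $e_0$ and an independent uniform sign $z_0$. Given $m$ samples, run it once for every $e_0$ with a random $z_0$, and let $X_{e_0}$ be $z_0$ times its guess. Then $\E\langle X,\mathrm{sign}(S)\rangle\ge1/2-o(1)$. Since $\E\|S-\mathrm{sign}(S)\|_1\le6\tau$, we have $\langle X,S\rangle\ge1/4$ with probability at least $1/3-o(1)$.

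Now take any instance of the sign problem, and generate $n^{3/2-\epsilon/2}$ samples of $u\otimes v\otimes w$. Define $M_1$ by $(M_1u)_i=\pm\nu_iu_{\pi(i)}$ with uniform signs and a random function $\pi$, and define $M_2$ and $M_3$ independently in the same way. With probability $1-o(1)$ these functions are at most $(\log n)$-to-one. So Lemma~\ref{lem:ops}(i) and sign flips give us $m$ samples of $M_1u\otimes M_2v\otimes M_3w$. By Lemma~\ref{lem:flood}, up to truncation, the three factors are within $o(1)$ of $a,b,c$ in distribution. Truncation has a negligible effect on the samples and on $\langle X,S\rangle$. Hence the hypothesis of Lemma~\ref{lem:round} holds with probability at least $1/4$. Repeating $\log n$ times solves the sign problem, a contradiction.

It remains to amplify. Write the message as a product of $\lceil\log^2n\rceil$ random signs, and encrypt each under its own key. We use Yao's XOR lemma in its uniform form \cite{GNW}: if a pair consisting of a string and a sign is efficiently samplable, and no efficient algorithm predicts the sign with probability $3/4$, then the product of $\omega(\log n)$ independent such signs can be predicted only with negligible advantage. The new scheme is thus secure, and its decryption error is $o(1)$ for every key. Encrypting $n$ times independently and taking a majority makes the error negligible, and preserves security by a hybrid argument.
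\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sat}]
By the proofs of Theorems~\ref{thm:gauss} and~\ref{thm:pke}, it is enough to build the test from an algorithm for the sign problem with $\gamma=1/10$. We use the XOR trick of \cite{Fe,FKO}. Let $s_1,s_2,s_3$ be the signs in a clause, and let $y_1,y_2,y_3$ be the values of its literals under $x$, with $+1$ meaning true. A satisfied clause has $\prod_d(1-y_d)=0$, that is,
$$y_1y_2y_3=1-\sum_dy_d+\sum_{d<d'}y_dy_{d'}.$$
Each of the six terms in the sums has an expectation that is a linear or bilinear form in $x$. We obtain samples of the corresponding tensor by keeping only the product of the relevant signs. By Fact~\ref{fact:emp}, from $O(n/\delta^2)$ clauses we can approximate the maximum of each empirical form within a factor of two, with sampling error $\delta/100$. Reject if any of these values exceeds $\delta/20$.

If a planted formula passes this step, then with probability $1-o(1)$ each expectation is at most $\delta/6$ in absolute value. So $T_{i,j,k}=\E[s_1s_2s_3\mid i,j,k]$ satisfies $\|T-x\otimes x\otimes x\|_1\le\delta$. Solve the sign problem, and reject if the output has empirical correlation at least $1/2$ with $s_1s_2s_3$ on $n$ fresh clauses. Every planting is rejected with probability $1-o(1)$. For a random formula all seven tensors are zero, so it passes both steps with probability $1-o(1)$.
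\end{proof}

\appendix

\section{Reduction from Real Factors to Signs}\label{app:signs}

The magnitudes of the entries of a rank one tensor can be read off from averages over slices. So only the signs are hard to learn.

\begin{lemma}\label{lem:signs}
Let $0<\gamma\le1/5$. If the sign problem with noise $n^{-\gamma/2}$ can be solved, then rank one completion with noise $\delta=n^{-\gamma}$ is easy.
\end{lemma}

\begin{proof}
Suppose the algorithm for the sign problem uses $n^{3/2-\epsilon}$ samples, and let $\theta=n^{-\min(\gamma,\epsilon)/20}$. Let $L=a\otimes b\otimes c$ be bounded with $\|T-L\|_1\le\delta$. Let $A,B,C\in[0,1]^n$ be the averages of $|L|$ over slices in the three modes, and let $\Lambda=\|L\|_1$, so that $\Lambda^2|L|=A\otimes B\otimes C$. From $n\delta^{-2}\log^2n$ entries of $|T|$ we get estimates $\hat A,\hat B,\hat C,\hat\Lambda$ with values in $[0,1]$ and $L^1$ error $O(\delta)$.

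If $\hat\Lambda\le2\theta$, output zero. Otherwise let $P$ be $\hat A\otimes\hat B\otimes\hat C/\hat\Lambda^2$ clipped to $[0,1]$, so that $\|P-|L|\|_1=O(\delta/\theta^3)$. Let $I=\{i:\hat A_i\ge\theta\}$, and define $J$ and $K$ in the same way. Each set has size at least $\theta n/2$. The entries outside the box $I\times J\times K$ contribute $O(\theta)$ to $\|L\|_1$, and inside the box $P\ge\theta^3$.

Set $\mathrm{sign}(0)=1$. Wherever $\mathrm{sign}(T)$ differs from $\mathrm{sign}(a)\otimes\mathrm{sign}(b)\otimes\mathrm{sign}(c)$ in the box, we have $|T-L|+|P-|L||\ge\theta^3$. So there are $O(\delta\theta^{-6}n^3)$ such locations. Choose maps from $[n]$ onto $I$, $J$ and $K$ that are at most $(3/\theta)$-to-one, and pull $\mathrm{sign}(T)$ back along them. The result is an instance of the sign problem with noise $O(\delta/\theta^9)\le\sqrt\delta$. By Lemma~\ref{lem:ops}(i) we can solve it using $O(\theta^{-3}n^{3/2-\epsilon})$ entries of $T$.

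Read off a sign for each location in the box from one of its preimages. At most $O(\sqrt\delta\,n^3)$ of these signs are wrong. Output $P$ times these signs inside the box, and zero outside. The error is $O(\theta)$.
\end{proof}

\end{document}
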